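# Nearly Tight Square-Root Bounds on the Rounds Needed to Solve Monotone Partitionable Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many rounds of communication are needed to solve a partitionable variational inequality when each partition is known to a different agent. There are $m$ bounded monotone partitions of dimension at most $d$. The antisymmetric coupling and the compact convex feasible set are public, and computation between rounds is not counted. We show that $O(\sqrt m\log(2dm/\varepsilon))$ rounds give weak gap at most $\varepsilon$, with messages whose length depends only on $d$. No smoothness and no bound on the coupling are required. The exponent $1/2$ cannot be lowered uniformly in $d$: with messages of $m^b$ bits and $d>4b+13$, every randomized procedure needs $m^{1/2-(2b+5)/(d-3)-o(1)}$ rounds to reach gap $1/m$. The hard problems have a polytope as feasible set. They can be put in product form by adding public partitions, one of which has large dimension.

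**Key Words.** Variational inequalities, partitionable functions, decentralized procedures, communication complexity, interior-point methods, network equilibrium.

## 1. Introduction

A large equilibrium model is usually assembled from many small pieces, such as the cost of a road, the supply at a market, or the demand of a region. Each piece may be known to a different party, while the rules connecting them are known to all. The equilibrium solves a variational inequality $\mathrm{VI}(F,K)$: it is a point $x^*\in K$ with

$$\langle F(x^*),x-x^*\rangle\ge0,\qquad \forall x\in K.$$

Dafermos and McKelvey (Ref. 1) identified the form that $F$ takes in many such models. It is the sum of an antisymmetric linear map and of functions $f_1,\dots,f_m$ acting on separate groups of variables. They called the $f_i$ the partitions of $F$, and showed that existence, uniqueness, and sensitivity can be studied one partition at a time.

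We ask how much this structure helps in finding the equilibrium. In a price adjustment process or a parallel decomposition method, the holders of the partitions report simultaneously, the reports are combined, and the process is repeated. We measure such a procedure by its number of rounds. Dobzinski, Nisan, and Oren (Ref. 2) used this measure for the allocation of indivisible goods. For monotone partitions of bounded dimension, we show that about $\sqrt m$ rounds suffice, and that no smaller power of $m$ suffices for every bound on the dimension.

For general monotone functions, the guarantees of cutting-plane methods grow at least linearly with the total dimension [see Nemirovski, Onn, and Rothblum (Ref. 3)]. Interior-point methods achieve a square root for convex minimization, and for monotone functions compatible with a self-concordant barrier [Nesterov and Nemirovskii (Ref. 4)]. When the partitions are subgradients, Dong *et al.* (Ref. 5) need only a nearly linear total number of evaluations of single partitions, and Ghadiri *et al.* (Ref. 6) obtain a corresponding bound on total communication. Those evaluations are made in sequence. Our upper bound gives the square root for arbitrary bounded monotone partitions. Our lower bound shows that the evaluations in Refs. 5 and 6 cannot in general be gathered into few rounds.

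The closest lower bounds are those of Nemirovski (Ref. 7) and Bubeck *et al.* (Ref. 8) for parallel convex minimization in $n$ variables. Up to logarithms, they are of order $n^{1/3}$ and $n^{1/2}$. They concern an unknown function of all $n$ variables, observed through a local oracle. The round bounds of Arjevani and Shamir (Ref. 9) also use local functions of large dimension, and their multiround bounds restrict the form of the algorithm. In our lower bound, every unknown function has a fixed number of variables, and a message may depend on that function in any way.

Section 2 defines the model and states the results.

Section 3 proves the upper bound. We linearize the monotonicity inequalities, following Fitzpatrick (Ref. 10), and work in a region modeled on the wide neighborhood of primal-dual linear programming [Kojima, Mizuno, and Yoshise (Ref. 11)]. This region is defined by pairs of points that might lie on the graph of a partition, so no barrier for the partition is needed.

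Section 4 proves the lower bound by embedding pointer chasing [Nisan and Wigderson (Ref. 12)] in a convex problem. We use polynomial codes to obtain sets with small intersections, as in Ref. 13. The main step is an arrangement of these codes on nested time intervals, which serves a purpose similar to that of Schulman's tree codes (Ref. 14).

Section 5 gives consequences for standard methods and for network and market models.

## 2. Partitionable Variational Inequalities and Decentralized Procedures

Norms are Euclidean, and $B_i$ is the closed unit ball of $\mathbb R^{n_i}$.

**Definition 2.1.** A problem of order $m$ and width $d$ consists of:

(i) compact convex sets $K_i\subseteq B_i$, with $n_i\le d$, for $i=1,\dots,m$;

(ii) a nonempty compact convex set $K\subseteq\prod_iK_i$ and a matrix $M=-M^T$;

(iii) monotone functions $f_i:K_i\to B_i$, called the partitions.

Its state function is $F(x)=(f_1(x_1),\dots,f_m(x_m))+Mx$. Items (i) and (ii) are the public data.

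Any problem with bounded sets and bounded partitions can be scaled to this form. By Theorem 2.1 of Ref. 1, every partitionable function has the form given for $F$. In Ref. 1, the set $K$ is the whole product. We allow side constraints, and explain in Section 5 how to remove them.

We measure the error of $x\in K$ by the usual weak gap,

$$\operatorname{gap}(x)=\sup_{u\in K}\langle F(u),x-u\rangle .$$

When $F$ is continuous, the gap vanishes exactly at the solutions. If the partitions are also strongly monotone with modulus $\kappa$, the choice $u=(x+x^*)/2$ gives $\|x-x^*\|^2\le4\operatorname{gap}(x)/\kappa$.

**Definition 2.2.** In a procedure, agent $i$ knows $f_i$. In each round, all agents simultaneously send messages of a prescribed number of bits. An agent's message is an arbitrary function of its partition, the public data, all earlier messages, and shared random bits. After the last round, a coordinator computes a point of $K$ from the public data, the messages, and the random bits.

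Any prices or quotas that the coordinator might announce are functions of information the agents already have. Such announcements are therefore free. Computation is not counted.

**Theorem 2.1.** Let $\varepsilon,\theta\in(0,1]$, $D=2d+2$, and $H=(1025D/\theta)^D$. There is a deterministic procedure which, for every problem of order $m$ and width $d$, returns $x\in K$ with $\operatorname{gap}(x)\le\varepsilon$ in at most

$$\big(5+\sqrt{2\theta m}\big)\log_2(16Dm/\varepsilon)$$

rounds. Each message has at most $H$ bits. The sender can compute it from $O(H^2d^2\log(Dm/(\theta\varepsilon)))$ evaluations of its partition.

The main case is $\theta=1$, where the message length is independent of $m$ and $\varepsilon$.

**Theorem 2.2.** Let $b\ge0$, $d>4b+13$, and $\gamma>0$. For every sufficiently large $m$, there is a finite family of problems of order $m$ and width $d$, with common public data, such that:

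(i) $M=0$, $K$ is a polytope, and each partition is the Lipschitz gradient of a convex function;

(ii) every procedure with messages of $\lfloor m^b\rfloor$ bits that reaches gap at most $1/m$ with probability at least $1/2$ on each member of the family uses at least

$$m^{1/2-(2b+5)/(d-3)-\gamma}$$

rounds.

Let $R(m,d,b)$ be the least number of rounds that suffices, with messages of $\lfloor m^b\rfloor$ bits, to reach gap $1/m$ with probability at least $1/2$ on all problems of order $m$ and width $d$.

**Corollary 2.1.** For fixed $b\ge0$ and $d>4b+13$,

$$\frac12-\frac{2b+5}{d-3}\le\liminf_{m\to\infty}\frac{\log R(m,d,b)}{\log m}\le\limsup_{m\to\infty}\frac{\log R(m,d,b)}{\log m}\le\frac12-\frac{b}{4d+4}.$$

**Proof.** The first inequality is Theorem 2.2. For the last, take $\theta=m^{-b/D}$ in Theorem 2.1 and spread each message over a number of rounds depending only on $d$. □

Both bounds tend to $1/2$ as $d$ grows. We do not determine the exact exponent for a fixed $d$.

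## 3. A Procedure with a Square-Root Number of Rounds

Put

$$\eta=\theta/(32D),\qquad \xi=\eta\varepsilon/(512Dm).$$

The procedure uses a parameter $\mu$ with $\varepsilon/(8Dm)<\mu\le1$. Thus $\xi\le\eta\mu/64$ throughout.

The space $\mathbb R\times\mathbb R^{n_i}\times\mathbb R^{n_i}\times\mathbb R$ has dimension at most $D$. On it, define the symmetric bilinear form

$$[(\tau,x,p,s),(\tau',x',p',s')]=\tau s'+\tau's-\langle x,p'\rangle-\langle x',p\rangle .$$

Write $e=(0,0,0,1)$ and $\Lambda(x,p;\alpha)=(1,x,p,\langle x,p\rangle+\alpha)$. Then $[e,e]=0$, $[e,\Lambda(x,p;\alpha)]=1$, and

$$[\Lambda(x,p;\alpha),\Lambda(x',p';\alpha')]=\langle x-x',p-p'\rangle+\alpha+\alpha'. \tag{1}$$

Tile $\mathbb R^{2n_i}$ by coordinate cubes of diameter $\xi/2$. A *candidate* is a vector $\Lambda(x,p;8\xi)$, where $(x,p)$ is a vertex of the tiling within distance $\xi$ of $K_i\times B_i$. The logarithm of the number of candidates is $O(d\log(Dm/(\theta\varepsilon)))$. A candidate is *protected* if $(x,p)$ is within distance $\xi$ of the graph of $f_i$.

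For each $i$, the coordinator keeps a list $S_i$. It initially consists of $e$ and all the candidates. Members will be deleted, but never $e$ or a protected candidate.

A *trial point* is a family $z=(z_1,\dots,z_m)$ with $z_i=(1,x_i,p_i,s_i)$ and $x\in K$. On trial points, define the continuous convex function

$$\Gamma(z)=\sum_is_i+\max_{u\in K}\{\langle Mu,x\rangle-\langle p,u\rangle\}.$$

**Definition 3.1.** A trial point $z$ is *$\mu$-centered* if, for all $i$ and all $a,a'\in S_i$, we have $[a,z_i]>0$ and the number

$$\beta_i(a,a')=\frac{\mu[a,a']}{[a,z_i]\,[a',z_i]}$$

lies in $[-1,1]$. It is *clean* if, in addition, all these numbers are at least $-\eta$.

Taking $a'=e$ shows that a $\mu$-centered point satisfies

$$[a,z_i]\ge\mu,\qquad\text{for every candidate }a\in S_i. \tag{2}$$

Our first lemma shows that $\Gamma$ bounds the error at such points.

**Lemma 3.1.** If a trial point satisfies (2) for all $i$, then $\operatorname{gap}(x)\le\Gamma(z)$. Every set of such trial points on which $\Gamma$ is bounded above is bounded.

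**Proof.** Let $(y,g)$ be within distance $\xi/2$ of the graph of $f_i$. The vertices of a cube containing $(y,g)$ all give protected candidates. Choose a random vertex with independent coordinates and mean $(y,g)$. The mean of the corresponding candidate is $\Lambda(y,g;8\xi)$. Averaging (2) and using $\mu\ge8\xi$, we obtain

$$\langle g,x_i-y\rangle\le s_i-\langle p_i,y\rangle. \tag{3}$$

For $u\in K$, take $(y,g)=(u_i,f_i(u_i))$ and sum over $i$. Since $\langle Mu,u\rangle=0$, this gives $\langle F(u),x-u\rangle\le\Gamma(z)$.

Next, take $g=f_i(x_i)$ in (3) and let $y$ range over the ball of radius $\xi/2$ about $x_i$. We find

$$s_i-\langle x_i,p_i\rangle\ge(\xi/2)\|p_i-f_i(x_i)\|.$$

The choice $u=x$ in the definition of $\Gamma$ shows that the left sides sum to at most $\Gamma(z)$. This bounds $p$ and $s$. □

The next lemma describes what the agents do in a round.

**Lemma 3.2.** Let $z$ be $\mu$-centered. After one round, with the message length and number of evaluations stated in Theorem 2.1, the lists can be shortened so that $z$ is clean.

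**Proof.** Fix $i$, and write $\beta=\beta_i$ and $\bar a=a/[a,z_i]$. The matrix $\beta$ has rank at most $D$ and entries in $[-1,1]$. Its rows therefore lie in the unit ball of a subspace of dimension at most $D$, with the maximum norm. By the usual volume estimate, $S_i$ can be divided into at most $(1+32/\eta)^D\le H$ classes, so that two rows in the same class differ by at most $\eta/8$ in every entry. This division is public.

Say that classes $C,C'$ *conflict* if $\beta(a,a')<-\eta$ for some $a\in C$ and $a'\in C'$. In that case, $\beta<-3\eta/4$ on all of $C\times C'$. Neither class contains $e$, because $\beta(e,\cdot)\ge0$. By (1) and (2), each candidate satisfies $\beta(a,a)\le16\xi/\mu\le\eta/4$. Hence $\beta\le3\eta/8$ on $C\times C$ and on $C'\times C'$. It follows that

$$[w+w',w+w']<0,\qquad w\in\operatorname{conv}\{\bar a:a\in C\},\quad w'\in\operatorname{conv}\{\bar a:a\in C'\}. \tag{4}$$

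We show that the agent can name one of the two classes that contains no protected candidate.

Given $w,w'$ as in (4), write $w+w'$ as a positive multiple of $\Lambda(x,p;\alpha)$. Then $\alpha<0$, and $(x,p)$ is within distance $\xi$ of $K_i\times B_i$. Let $y$ be the point of $K_i$ nearest to $x$, and put

$$c=\Lambda(y,f_i(y);-3\xi).$$

By (1),

$$[\Lambda(x,p;\alpha),c]<\xi(2+\xi)-3\xi\le0.$$

Thus $[w,c]<0$ or $[w',c]<0$. On the other hand, monotonicity shows that every protected candidate $a$ satisfies

$$[a,c]\ge-4\xi-\xi^2+8\xi-3\xi\ge0.$$

The agent may therefore strike out, from private copies of $C$ and $C'$, all members with $[a,c]<0$.

We now use the centerpoint theorem [Rado (Ref. 15)]. It states that the convex hull of a finite family in $\mathbb R^D$ contains a point such that every closed half-space containing this point contains at least a fraction $1/(D+1)$ of the family. Choose $w,w'$ as centerpoints of the vectors $\bar a$ remaining in the two copies. One evaluation then strikes out at least that fraction of one copy. After $O(D\log|S_i|)$ evaluations, one copy is empty, and the corresponding class has no protected member.

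The agent does this for each of the at most $H^2$ conflicting pairs. It sends one bit per class, marking the classes found to have no protected member. Deleting these classes removes every conflict. □

The coordinator now moves the trial point. The square root comes from the quadratic term in the following estimate.

**Lemma 3.3.** Let $z$ be $\mu$-centered and clean. From public information, the coordinator can find a $\mu$-centered point $z'$ such that $P=\Gamma(z)-\Gamma(z')$ is nonnegative and

$$\Gamma(z')\le2Dm\mu+P+4\eta P^2/\mu. \tag{5}$$

**Proof.** Minimize $\Gamma(z')$ over trial points subject to

$$[a,z_i']\ge\tfrac12[a,z_i],\qquad a\in S_i, \tag{6}$$

$$\log[a,z_i']+\log[a',z_i']\ge\log(\mu[a,a']),\qquad a,a'\in S_i,\quad [a,a']>0, \tag{7}$$

for all $i$. This is a convex program with a closed feasible set containing $z$. Feasible points satisfy (2), so Lemma 3.1 shows that a minimizer $z'$ exists. Put $\tilde a=a/[a,z_i']$. Since $z$ is clean, (6) and (7) give

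$$-4\eta\le\mu[\tilde a,\tilde a']\le1,\qquad a,a'\in S_i. \tag{8}$$

In particular, $z'$ is $\mu$-centered.

The trial point $(z_i+e)_i$ satisfies all the constraints strictly, so Lagrange multipliers exist. Consequently, $z'$ minimizes

$$\zeta\longmapsto\Gamma(\zeta)-\sum_i[y_i,\zeta_i] \tag{9}$$

over all trial points, where

$$y_i=\sum_kw_{ik}(\tilde a_{ik}+\tilde a_{ik}')+\sum_{a\in S_i}\lambda_{ia}\tilde a. \tag{10}$$

Here the coefficients are nonnegative, each pair $(a_{ik},a'_{ik})$ gives equality in (7), and $\lambda_{ia}>0$ only when $a$ gives equality in (6). By Carathéodory's theorem for cones, we may assume that the first sum has at most $D$ terms. Let $w_i=\sum_kw_{ik}$ and $\lambda_i=\sum_a\lambda_{ia}$.

We compare $z'$ with two other trial points in (9). The first is $z$. For a pair in (10), the product $[\tilde a_{ik},z_i][\tilde a'_{ik},z_i]$ is at least $1$, so the sum of these two positive numbers is at least $2$. If $\lambda_{ia}>0$, then $[\tilde a,z_i]=2$. Since $[\tilde a,z_i']=1$ for every $a$, we obtain

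$$P\ge\sum_i[y_i,z_i-z_i']\ge\sum_i\lambda_i. \tag{11}$$

To find the second point, write $y_i=(\tau_i,u_i,\pi_i,t_i)$. The function (9) is bounded below in each $s_i$, which forces $\tau_i=1$. It is bounded below in $p$, which forces $u\in K$ by the separation theorem. Hence $\zeta_i=(1,u_i,-(Mu)_i,0)$ defines a trial point. Antisymmetry of $M$ gives

$$\Gamma(\zeta)=0,\qquad\sum_i[y_i,\zeta_i]=\sum_i\big(t_i-\langle u_i,\pi_i\rangle\big)=\tfrac12\sum_i[y_i,y_i].$$

Therefore,

$$\Gamma(z')\le\sum_i\big([y_i,z_i']-\tfrac12[y_i,y_i]\big). \tag{12}$$

We have $[y_i,z_i']=2w_i+\lambda_i$. Now expand $\mu[y_i,y_i]$ using (10). By (8), each factor $\mu[\tilde a,\tilde a']$ is at least $-4\eta$, and it equals $1$ for the two members of a pair in the first sum. Since $\eta\le1/(32D)$,

$$\mu[y_i,y_i]\ge2\sum_kw_{ik}^2-4\eta(2w_i+\lambda_i)^2\ge\frac{2w_i^2}{D}-32\eta w_i^2-8\eta\lambda_i^2\ge\frac{w_i^2}{D}-8\eta\lambda_i^2.$$

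The $i$th term of (12) is thus at most

$$2w_i-\frac{w_i^2}{2D\mu}+\lambda_i+\frac{4\eta\lambda_i^2}{\mu}\le2D\mu+\lambda_i+\frac{4\eta\lambda_i^2}{\mu}.$$

Summing and using (11) proves (5). □

**Proof of Theorem 2.1.** Let $x^0$ solve the variational inequality on $K$ with state function $Mx$. It exists by compactness and depends only on public data. It satisfies $\max_{u\in K}\langle Mu,x^0\rangle=0$.

Start from $z_i=(1,x_i^0,0,6)$ and $\mu=1$. By (1), all candidates satisfy $[a,z_i]\ge3$ and $|[a,a']|\le9$. Thus $z$ is $1$-centered, and $\Gamma(z)=6m\le8Dm$.

A phase begins with a $\mu$-centered point for which $\Gamma\le8Dm\mu$. It alternates Lemmas 3.2 and 3.3 until $\Gamma\le4Dm\mu$. By (5), a step that does not end the phase has

$$P>\min\big\{Dm\mu,\ \mu\sqrt{Dm/(4\eta)}\big\}.$$

There are at most $\max\{4,8\sqrt{\eta Dm}\}=\max\{4,\sqrt{2\theta m}\}$ such steps. Hence a phase takes at most $5+\sqrt{2\theta m}$ rounds.

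If $4Dm\mu\le\varepsilon$ at the end of a phase, return $x$. Its gap is at most $\varepsilon$ by Lemma 3.1. Otherwise, halve $\mu$. The point remains centered, $\mu$ remains above $\varepsilon/(8Dm)$, and a new phase begins. There are at most $\log_2(16Dm/\varepsilon)$ phases. □

## 4. A Lower Bound for All Procedures

We construct problems whose solution encodes a hidden path of length $T$. Each step of the path is stored by a group of agents. A false path pays a penalty when it leaves the true path, but it can recover part of the penalty whenever it later meets the same agents in a different state. We must keep the total recovery below the penalty for every false path, while using little more than $T^2$ agents.

**Parameters.** Put

$$\alpha=\frac12-\frac{2b+5}{d-3}>0,$$

and fix an integer $k\ge1$ with $2\alpha/(k+2)<\gamma$. Constants may depend on $d,b,k$, and $m$ is large.

Let $\ell$ be the least integer with $N=2^\ell\ge32m^{b+5/2}$. The elements of $V=\{-1,1\}^\ell$ are called *states*, and $v[n]$ is the $n$th coordinate of $v$. The unit sphere of $\mathbb R^{d-2}$ contains $N$ points whose mutual distances are at least a constant times $N^{-1/(d-3)}$. We may therefore choose unit vectors $u_v$, $v\in V$, with

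$$\|u_v-u_{v'}\|\ge4\sqrt\delta\quad(v\ne v'),\qquad\delta=c_0m^{\alpha-1/2}\le\tfrac12, \tag{13}$$

where $c_0>0$ is a constant.

Let $q$ be the largest power of $2$ not exceeding $m^{\alpha/(k+2)}$, and let $T=q^k$. Then

$$m^{\alpha-\gamma}\le T\le\sqrt m.$$

Choose a constant integer $r$ with $q^r\ge N$. Let $Q\ge q$ be the least power of $2$ such that

$$\delta Q\ge kqr^k\ell+6. \tag{14}$$

Assign distinct polynomials of degree less than $r$ over the field with $q$ elements to the states. Their value tables are words $c(v)$ of length $q$ over an alphabet of size $q$, any two of which agree in fewer than $r$ positions. In the same way, choose words $C(v)$ of length $Q$ over an alphabet of size $Q$, any two of which agree in fewer than $r$ positions. Positions are numbered from $0$.

**Paths and agents.** A *path* is a sequence $\sigma=(v_0,\dots,v_T)$ of states, where $v_0$ is fixed and public. Write a time $t\in\{0,\dots,T-1\}$ in base $q$ as $t_1\cdots t_k$, with the most significant digit first. Let $t^{(j)}$ be obtained by replacing all digits after the $j$th by zero. The *address* of $\sigma$ at time $t$ is

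$$A_t(\sigma)=\big(c(v_{t^{(0)}})_{t_1},\ c(v_{t^{(1)}})_{t_2},\ \dots,\ c(v_{t^{(k-1)}})_{t_k}\big).$$

There is one agent for each tuple $i=(t,A,\nu,\chi,n)$. Here $t$ is a time, $A$ is one of the $q^k$ possible addresses, $\nu$ and $\chi$ are a position and a symbol of the code $C$, and $1\le n\le\ell$. The number of tuples is

$$Tq^kQ^2\ell=O(q^{2k+2}\ell^3\delta^{-2})=O(m\ell^3/q^2),$$

which is at most $m$ for large $m$. We add idle agents, with $f_i=0$ and with $x_i=0$ on $K$, to reach exactly $m$.

The path $\sigma$ *visits* agent $(t,A,\nu,\chi,n)$ if $A=A_t(\sigma)$ and $\chi=C(v_t)_\nu$.

**Public data.** Let $M=0$ and

$$K_i=\{(w,\omega,\rho)\in\mathbb R^{d-2}\times\mathbb R\times\mathbb R:\ \|w\|\le\rho\le\tfrac12,\ |\omega|\le\delta\rho\}.$$

For each path, define $x^\sigma$ by

$$x_i^\sigma=\tfrac12\big(u_{v_t},\ \delta\,v_{t+1}[n],\ 1\big)$$

if $\sigma$ visits $i=(t,A,\nu,\chi,n)$, and by $x_i^\sigma=0$ otherwise. Let $K$ be the convex hull of all the $x^\sigma$.

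**Partitions.** A member of the family is specified by tables $h_0,\dots,h_{T-1}:V\to V$. For a state $v$ and a sign $s$, put $g(v,s)=(u_v,-s,\delta-1)$. For $i=(t,A,\nu,\chi,n)$, define

$$\phi_i(x_i)=\tfrac12\sum_{v\in V}\big\langle g(v,h_t(v)[n]),x_i\big\rangle_+^2,\qquad f_i=\nabla\phi_i. \tag{15}$$

These functions are convex and have Lipschitz gradients.

Suppose that $x_i=(w,\omega,\rho)\in K_i$ and $\langle g(v,s),x_i\rangle>0$ for either sign $s$. Then $\rho>0$ and $\langle u_v,w\rangle>(1-2\delta)\rho$, so $\|u_v-w/\rho\|<2\sqrt\delta$. By (13), at most one state $v$ has this property, and that state is determined by $x_i$ alone. Moreover, $\langle g(v,s),x_i\rangle\le\delta$ on $K_i$. Hence $\|f_i\|\le\sqrt3\,\delta\le1$, and Definition 2.1 is satisfied.

From now on, $\sigma=(v_0,\dots,v_T)$ is the *true path*, defined by $v_{t+1}=h_t(v_t)$. For any states $v,v'$ and signs $s,s'$, direct calculation gives

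$$\big\langle g(v,s),\tfrac12(u_{v'},\delta s',1)\big\rangle\ \begin{cases}=0,&v'=v,\ s'=s,\\ =\delta,&v'=v,\ s'\ne s,\\ \in[-1,0],&v'\ne v.\end{cases} \tag{16}$$

It follows that $\Phi=\sum_i\phi_i$ vanishes at $x^\sigma$. Define the linear function

$$L(x)=\sum_{i=(t,A,\nu,\chi,n)\text{ visited by }\sigma}\big\langle g(v_t,v_{t+1}[n]),x_i\big\rangle .$$

**Lemma 4.1.** We have $L(x^\sigma)=0$, and $L(x^{\sigma'})\ge6$ for every path $\sigma'\ne\sigma$.

**Proof.** The first assertion follows from (16). Let $\sigma'=(v_0',\dots,v_T')$, and let $L_t$ be the contribution to $L(x^{\sigma'})$ of the agents with time $t$. If the two addresses at time $t$ differ, then $L_t=0$. If they agree, (16) leaves three possibilities.

(a) If $v_t'\ne v_t$, the paths visit at most $r\ell$ common agents at that time, so $L_t\ge-r\ell$.

(b) If $v_t'=v_t$ and $v_{t+1}'=v_{t+1}$, then $L_t=0$.

(c) If $v_t'=v_t$ and $v_{t+1}'\ne v_{t+1}$, then $L_t\ge\delta Q$.

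An *interval of level $j$* is the set of times with given first $j$ digits. The first $j$ components of a path's address are constant on such an interval. Call the interval *aligned* if these components agree for $\sigma$ and $\sigma'$. Write $L_J=\sum_{t\in J}L_t$. If $J$ is not aligned, then $L_J=0$.

We prove two statements about aligned intervals $J$ of level $j$, by downward induction on $j$. First,

$$L_J\ge-r^{k-j+1}\ell. \tag{17}$$

Second, if the paths have the same state at the first time of $J$, and $v'_{t+1}\ne v_{t+1}$ for some $t\in J$, then

$$L_J\ge\delta Q-(k-j)qr^k\ell. \tag{18}$$

For $j=k$, both follow from (a)–(c). Let $j<k$, and let $t_*$ be the first time of $J$. The interval $J$ has $q$ subintervals of level $j+1$. The one with next digit $\nu$ is aligned exactly when $c(v_{t_*})_\nu=c(v'_{t_*})_\nu$.

*Case 1.* $v_{t_*}'\ne v_{t_*}$. Fewer than $r$ subintervals are aligned. Applying (17) to each of them gives (17) for $J$.

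*Case 2.* $v_{t_*}'=v_{t_*}$. Every subinterval is aligned. If $v'_{t+1}=v_{t+1}$ for all $t\in J$, then $L_J=0$. Otherwise, consider the subinterval containing the first $t\in J$ with $v'_{t+1}\ne v_{t+1}$. It satisfies (18) at level $j+1$. Earlier subintervals contribute zero, and by (17) each later one contributes at least $-r^k\ell$. This proves (18) for $J$. Its right side is positive by (14), so (17) holds as well.

The interval of level $0$ is aligned, and both paths start at $v_0$. The lemma now follows from (18) and (14). □

**Lemma 4.2.** The true path can be recovered from the public data and any $x\in K$ with $\operatorname{gap}(x)\le1/m$.

**Proof.** Let $y=(x+x^\sigma)/2$. By Lemma 4.1, $L(y)=L(x)/2\ge0$. Convexity, (15), and the Cauchy–Schwarz inequality give

$$\operatorname{gap}(x)\ge\langle\nabla\Phi(y),y-x^\sigma\rangle\ge\Phi(y)\ge\frac{L(y)^2}{2m}=\frac{L(x)^2}{8m}.$$

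Hence $L(x)<3$. By Lemma 4.1, every representation of $x$ as a convex combination of path vectors gives weight greater than $1/2$ to $\sigma$. □

It remains to show that finding the path takes $T$ rounds. This is a form of the pointer-chasing principle (see Ref. 12). We include a proof for our model.

**Lemma 4.3.** Let $h_0,\dots,h_{T-1}$ be independent uniformly random tables, held by $T$ players. Consider a deterministic procedure with $T-1$ rounds of simultaneous messages and at most $Y$ bits in all. Its output equals $v_T$ with probability at most

$$\frac1N+T\sqrt{\frac{Y+T\ell}{N}}.$$

**Proof.** For $0\le j\le T-1$, let $Z_j$ consist of the messages of the first $j$ rounds and the states $v_0,\dots,v_j$. Prescribing $Z_j$ imposes separate conditions on the individual tables. The tables are therefore independent given $Z_j$.

Let $\Delta_j$ be the expected total variation distance between the law of $v_{j+1}$ given $Z_j$ and the uniform law. Then $\Delta_0=0$.

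For $j\ge1$, let $W$ consist of $Z_{j-1}$ and the message sent in round $j$ by the holder of $h_j$. Given $Z_{j-1}$, the rest of $Z_j$, including $v_j=h_{j-1}(v_{j-1})$, depends only on the other tables. Conditional independence has two consequences. The law of $h_j$ given $Z_j$ equals its law given $W$, and the law of $v_j$ given $W$ equals its law given $Z_{j-1}$.

Let $\psi(W,v)\in[0,1]$ be the total variation distance between the law of $h_j(v)$ given $W$ and the uniform law. These two facts give

$$\Delta_j=\mathbb E\,\psi(W,v_j)\le\Delta_{j-1}+\frac1N\sum_{v\in V}\mathbb E\,\psi(W,v).$$

Let $I$ denote mutual information in bits. The entries of $h_j$ are independent, so

$$\sum_{v\in V}I(h_j(v);W)\le I(h_j;W)\le Y+T\ell.$$

The inequalities of Pinsker and Jensen now yield

$$\Delta_j\le\Delta_{j-1}+\sqrt{(Y+T\ell)/N}.$$

The output is a function of $Z_{T-1}$, so it equals $v_T$ with probability at most $1/N+\Delta_{T-1}$. □

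**Proof of Theorem 2.2.** Suppose that a procedure succeeds with fewer than $T$ rounds. Pad it to $T-1$ rounds, and draw the tables uniformly at random. For some fixed value of its random bits, it succeeds with probability at least $1/2$ over the tables.

The holder of $h_t$ can simulate all agents with time $t$. The procedure sends at most $Y=m^{b+3/2}$ bits, and $T\ell\le m$. By Lemma 4.2, a successful output determines $v_T$. By Lemma 4.3, the probability of success is at most

$$\frac1N+\sqrt{\frac{2m^{b+5/2}}{N}}\le\frac1{32}+\frac14<\frac12.$$

This contradiction shows that at least $T\ge m^{\alpha-\gamma}$ rounds are needed. □

## 5. Consequences for Decomposition Methods and Equilibrium Models

Numerical methods are usually described as exchanging exact real vectors. Our bounds carry over to two common kinds of exchange.

**Corollary 5.1.** Fix $d$.

(i) For $\varepsilon\in(0,1]$, gap $\varepsilon$ can be reached on every problem of order $m$ and width $d$ with $O_d(\sqrt m\log^2(2m/\varepsilon))$ evaluations of $F$ at points of $\prod_iK_i$.

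(ii) Let $d\ge14$ and $\gamma>0$. For large $m$, a randomized method that reaches gap $1/m$ with probability at least $1/2$ on all such problems needs at least $m^{1/2-5/(d-3)-\gamma}$ exact evaluations of $F$ in the worst case.

(iii) For problems with $f_i=\nabla\phi_i$, the bound in (ii) also holds for the number of rounds of the following kind. The coordinator chooses continuous strictly convex functions $G_i$, and each agent returns the exact minimizer of $\phi_i+G_i$ over $K_i$.

**Proof.** Since $M$ is public, one evaluation of $F$ supplies one evaluation of every partition. Thus (i) follows from Theorem 2.1 with $\theta=1$.

For the partitions (15), the value $f_i(x_i)$ depends on at most one table bit, whose location is determined by $x_i$. One-bit messages therefore simulate an evaluation of $F$. This gives (ii) from Theorem 2.2 with $b=0$.

For (iii), the gradient of $\phi_i$ at the minimizer equals the gradient of a single term of (15). The same point is then the unique minimizer of that term plus $G_i$. The agent can name the term with $\ell+1=O(\log m)$ bits. Apply Theorem 2.2 with $\gamma/2$ and a sufficiently small $b>0$. □

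We next remove the side constraint from the hard problems. Write $f=(f_1,\dots,f_m)$ and consider

$$\widehat F(x,w,p)=\big(f(x)-p,\ p,\ x-w\big)\qquad\text{on}\qquad\prod_iK_i\times K\times\prod_iB_i.$$

The linear part is antisymmetric and the feasible set is a product. This is a partitionable variational inequality in the sense of Ref. 1, with $K$ regarded as a subset of its affine hull. It has the $m$ private partitions $f_i$ and $m+1$ public zero partitions. Only the partition for $w$ has large dimension. For $u\in K$,

$$\widehat F(u,u,f(u))=(0,f(u),0).$$

The gap of $(x,w,p)$ is therefore at least the original gap of $w$, and Theorem 2.2 applies.

We conclude with models of the types considered in Ref. 1. In a traffic network with fixed demands, let $K$ be the set of feasible link flows and let $M=0$. Suppose that the link flows fall into $m$ groups of at most $d$ variables, and that the costs in each group are a bounded monotone function of that group's flows. A group might consist of the two directions of a street, or of the modes sharing a link. After scaling, Theorem 2.1 gives $O_d(\sqrt m\log(2m/\varepsilon))$ rounds. The costs may be asymmetric, and the numbers of paths and origin/destination pairs do not enter the bound.

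The same bound holds for the multicommodity market model with $d$ commodities, provided that prices and shipments are confined to bounded sets. We require each supply, negative demand, and transaction cost to be a bounded monotone function of the variables of its own market or route. Here $m$ counts markets and routes, and $M$ records which routes serve which markets.

Finally, the hard problems of Section 4 are themselves network equilibrium problems. Take as nodes the tuples $(t,v_{t^{(0)}},\dots,v_{t^{(k)}})$ that occur along paths, together with one destination. Let an arc represent the choice of $v_{t+1}$. This acyclic network has one origin and polynomially many arcs, and its routes are exactly our paths. The components of $x^\sigma$ with time $t$ depend only on the arc used at that time. Hence $K$ is the image of the set of unit flows under a linear map $E$.

Give a flow $\lambda$ the arc costs $E^Tf(E\lambda)$. All routes have $T$ arcs, so a common constant can be added to make the costs positive. The gap of $\lambda$ then equals the gap of $E\lambda$. Thus the lower bound holds for a network with a single origin/destination pair whose costs derive from a convex potential. Congestion in this network arises at $m$ privately known facilities, each responding to $d$ linear measures of the flow.
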